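\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{Optimal Regeneration by the Wasserstein Autoencoder\\ at the Exact Limit of Latent Space Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein Autoencoder (WAE) has to bring its codes to a prescribed latent law and still recover its input. Chakrabarty and Das bounded the regeneration error of a H\"older density by a constant margin plus $\mathcal{O}(n^{-1/s})$, $s>\max\{d,2\}$, assuming a suitable encoder and decoder to be given. We learn both maps from the sample, remove the margin and regenerate at the optimal rate of density estimation. The main result is that the same WAE attains the best possible balance between its two tasks on unseen data, including the leading constant. At reconstruction distortion $r$, the smallest latent error in total variation is asymptotically $\sqrt{\kappa V/(2\pi nr^d)}$, where $\kappa$ is explicit and $\log V$ is a R\'enyi entropy of the input. The formula holds whenever $n^{-1/(2\alpha+d)}\ll r\ll1$, with $\alpha$ the smoothness, and it extends to the Jensen--Shannon and Kullback--Leibler divergences. The matching lower bound covers all architectures and all latent dimensions. We also determine the order of the latent error down to $r=0$, and the minimax value of the original WAE objective.
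\end{abstract}

\section{Introduction}

Generative autoencoders learn a representation of the data together with a way to simulate them. The Wasserstein Autoencoder (WAE) \cite{wae} does so through optimal transport. An \emph{encoder} $E$ turns an input with law $\mu$ into a random code, and a \emph{decoder} $D$ maps the code back. The objective adds a reconstruction cost to a divergence between the law of the codes and a target $\rho$.

Chakrabarty and Das \cite{cd} studied these two tasks jointly. For a H\"older density, bounded below on a compact convex subset of $\R^d$, their main theorem states that with high probability
\begin{equation}\label{eq:old}
W_1\big((D\circ E)_\#\hat\mu_n,\mu\big)\le\zeta^*+\mathcal{O}(n^{-1/s})+\mathcal{O}(n^{-1/2}),\qquad s>\max\{d,2\}.
\end{equation}
Here $\hat\mu_n$ is the empirical law, $\|E_\#\hat\mu_n-\rho\|_{TV}\le\lambda^*+\mathcal{O}_{\Pb}(n^{-1/2})$, and $\zeta^*$ is proportional to the margin $\lambda^*$. The decoder is assumed to be close to a map that carries $\rho$ to the unknown $\mu$. Whether the margin can vanish is left open.

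We ask how well the two tasks can be performed when both maps must be learned and are judged on unseen data. The tasks then compete. An encoder that ignores its input can output $\rho$ exactly. An encoder from which the input can be recovered within distance $r$ passes the features of $\mu$ at scale $r$ into the latent space, and the sample reveals these only up to noise. We compute the resulting trade-off exactly. Our findings are as follows.
\begin{itemize}
\item Every learned WAE with distortion $r$ incurs, in the local minimax sense, a latent error of at least $(1-o(1))\Phi_n(\mu,r)$, with $\Phi_n$ given explicitly in \eqref{eq:Phi} (Theorem \ref{thm:lower}).
\item One learned WAE attains this bound and at the same time satisfies \eqref{eq:old} with $\lambda^*=\zeta^*=0$ and a faster rate, namely $n^{-(\alpha+1)/(2\alpha+d)}$ for $d\ge3$ (Theorem \ref{thm:main}).
\item For all small $r\ge0$ the minimax latent error in total variation has order $\min\{(nr^d)^{-1/2},n^{-\alpha/(2\alpha+d)}\}$. Thus root-$n$ latent consistency on unseen data is incompatible with vanishing distortion (Corollary \ref{cor:front}).
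\item We obtain the minimax value of the original WAE objective (Corollary \ref{cor:obj}), and the exact trade-off in total variation over all input laws on the domain (Corollary \ref{cor:all}).
\end{itemize}

\section{Related Work}

The analysis of \cite{cd} was extended to networks, kernel penalties and contaminated data by Chakrabarty, Basu and Das \cite{cbd}. Chakraborty and Bartlett \cite{cb} bounded the population objective of ReLU WAEs with a $W_1$ or squared MMD penalty, assuming that an exact smooth encoder--decoder pair exists. For Lipschitz pairs their rate is $n^{-1/(2+d_\mu)}$ up to logarithms, with $d_\mu$ the intrinsic dimension. These are upper bounds. We keep the $f$-divergence penalty of \cite{cd,husain}, and give upper and lower bounds that agree in the leading constant. Our construction is explicit, but it is not a trained network.

Regeneration on its own is a problem of density estimation. Its minimax rates in Wasserstein distance are known \cite{singh,liang,nwb}, also on manifolds \cite{divol,ty} and for GANs \cite{sal}. The rate in Theorem \ref{thm:main}(ii) is this known rate. What is new is the exact trade-off, and the fact that it can be attained together with that rate. For a \emph{fixed} encoder, Rubenstein \emph{et al.} \cite{rub} control the effect of replacing $E_\#\mu$ by $E_\#\hat\mu_n$ through $\chi^2$-type quantities, and Goldfeld \emph{et al.} \cite{gold} do so for Gaussian noise. Our lower bound must also cover encoders chosen after the data are seen.

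The form of our constant recalls Zador's formula in quantization \cite{zador}. Its kernel is that of Epanechnikov \cite{epa}, which is extremal in moment--entropy inequalities \cite{lyz}. Qin and Huang \cite{qh} proposed it for variational autoencoders because it minimizes an upper bound on their divergence term. The same profile governs quadratically regularized transport \cite{ggm,cgn}, and Step 3 in the proof of Theorem \ref{thm:lower} is a duality argument of the kind used there. Reconstruction that preserves a known input law is studied in compression \cite{tal,bm}. We also borrow the Metropolis--Hastings rule \cite{hastings}, the Bayesian route to local minimax bounds \cite{vdv}, and the $L^1$ analysis of kernel estimates \cite{dg}. To our knowledge, the minimax trade-off for learned autoencoders has not been determined before.

\section{Preliminaries}

\subsection{Notations}

The input space $\X\subset\R^d$ is a known compact convex set with non-empty interior and volume $|\X|$. We fix any norm $\|\cdot\|$ on $\R^d$. We write $\omega$ for the volume of its unit ball, $B$ for the diameter of $\X$, and $W_1$ for the associated Wasserstein distance. Recall that $W_1(P,Q)$ is the supremum of $\int l\,d(P-Q)$ over $1$-Lipschitz $l$.

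The latent space $\Z$ is Polish, and $\rho$ is any atomless law on it. Every law on $\R^d$ is then the image of $\rho$ under a measurable map, which can be chosen to depend measurably on the law. An encoder is a Markov kernel $E$ from $\X$ to $\Z$, and $E_\#\mu=\int E(x)\,\mu(dx)$. A decoder is a measurable map $D:\Z\to\R^d$, and $(D\circ E)_\#\mu=D_\#E_\#\mu$.

\begin{definition}[$f$-Divergence]\label{def:f}
Let $f:(0,\infty)\to[0,\infty)$ be convex, with
\[
f(1+u)=(a+o(1))|u|^\gamma\quad\text{as }u\to0,\qquad a>0,\quad 1\le\gamma\le2 .
\]
If $P,Q$ have densities $g_P,g_Q$ with respect to a common measure, then $D_f(P,Q)=\int g_Qf(g_P/g_Q)$, with the usual limiting values where a density vanishes.
\end{definition}

Total variation (TV) has $(a,\gamma)=(\frac12,1)$. The Jensen--Shannon (JS), Kullback--Leibler and $\chi^2$ divergences have $\gamma=2$ and $a=\frac18,\frac12,1$. We write $m_\gamma$ for the $\gamma$-th absolute moment of the standard normal law, so that $m_1=\sqrt{2/\pi}$ and $m_2=1$.

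\begin{definition}[H\"older Class]
For $\alpha>0$ put $\ell=\lceil\alpha\rceil-1$. The space $\mathcal{H}^\alpha$ consists of the functions on $\X$ for which
\[
\|g\|_{\mathcal{H}^\alpha}=\max_{|j|\le\ell}\|\partial^jg\|_\infty+\max_{|j|=\ell}\sup_{x\ne y}\frac{|\partial^jg(x)-\partial^jg(y)|}{\|x-y\|^{\alpha-\ell}}<\infty .
\]
The space $\mathcal{H}^0$ consists of the continuous functions, with the uniform norm. We set $h_n=n^{-1/(2\alpha+d)}$.
\end{definition}

\subsection{The Epanechnikov Profile: A Short Account}

The reconstruction cost will be $\|x-y\|^q$ for a fixed $q>0$. Put $\psi(x)=(1-\|x\|^q)_+$ and $k=\psi/\int\psi$. Integration over spheres of the norm gives
\begin{equation}\label{eq:k}
\sigma:=\int\|x\|^qk(x)\,dx=\frac{d}{d+2q},\qquad\int k^2=\frac{1+\sigma}{\omega},\qquad\|\psi\|_{L^2}\|k\|_{L^2}=\int\psi k=1-\sigma .
\end{equation}
Define
\[
\kappa=\frac{(1+\sigma)\sigma^{d/q}}{\omega},\qquad\theta=\frac{\gamma q}{2q+\gamma d},\qquad\tau=\frac{\gamma d}{2q}.
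\]

\begin{definition}[Effective Volume]
For a law $\mu$ on $\X$ with density $p$, let $V(\mu)=\big(\int_\X p^{1-\theta}\big)^{1/\theta}$.
\end{definition}

By H\"older's inequality $V(\mu)\le|\X|$, with equality for the uniform law. The optimal latent error will turn out to be
\begin{equation}\label{eq:Phi}
\Phi_n(\mu,r)=a\,m_\gamma\Big(\frac{\kappa V(\mu)}{nr^d}\Big)^{\gamma/2}.
\end{equation}
This equals $\sqrt{\kappa V(\mu)/(2\pi nr^d)}$ for TV and $\kappa V(\mu)/(8nr^d)$ for JS.

For positive $p$, the proofs use a local bandwidth $b$, a local noise level $s$ and a constant $\Gamma$:
\begin{equation}\label{eq:b}
b(x)=\sigma^{-1/q}\big(V(\mu)p(x)\big)^{-\theta/q},\qquad s(x)^2=\frac{\int k^2}{p(x)b(x)^d},\qquad\Gamma=(\kappa V(\mu))^{\gamma/2}.
\end{equation}
Substituting, and using $\theta d/q-1=-2\theta/\gamma$, one finds
\begin{equation}\label{eq:id}
\int\sigma b^q\,d\mu=1,\qquad s^\gamma=\Gamma\sigma b^q,\qquad\tau(1-\sigma)=\gamma\sigma .
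\end{equation}

\subsection{Problem Setup}

The \emph{reconstruction cost} and the \emph{latent error} of a pair $(E,D)$ are
\[
R_\mu=\int_\X\Ex_{z\sim E(x)}\|x-D(z)\|^q\,\mu(dx),\qquad L_\mu=D_f(E_\#\mu,\rho).
\]
The WAE objective of \cite{wae} is $R_\mu+\lambda L_\mu$ with $\lambda>0$. The $f$-WAE of \cite{husain,cd} replaces $R_\mu$ by $W_1((D\circ E)_\#\mu,\mu)$. We control all three quantities.

\begin{definition}[Learner]
A learner is a measurable, possibly randomized rule that maps an i.i.d.\ sample $X_1,\dots,X_n$ from $\mu$ to a pair $(E,D)$. It has distortion at most $r$ on a class of laws if $\Ex R_\mu\le r^q$ for every $\mu$ in the class. The expectation is over the sample and the randomization.
\end{definition}

\begin{remark}
The empirical criterion $E_\#\hat\mu_n\approx\rho$ says little on its own, since it can be met by redefining any encoder at the $n$ sample points. For atomless $\mu$, such a change leaves $R_\mu$ and $L_\mu$ untouched. We therefore give guarantees both on the sample and under $\mu$.
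\end{remark}

\section{Theoretical Analysis}

We first find a limit to latent space consistency that no learner can pass. We then construct a learner that reaches this limit while regenerating the input law. Both stages concern distortions $r=r_n$ such that
\begin{equation}\label{eq:range}
r_n\to0\qquad\text{and}\qquad r_n/h_n\to\infty .
\end{equation}
Throughout, $N=nr^d$, which then tends to infinity.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge0$ and let $\mu_0$ have a positive density $p\in\mathcal{H}^\alpha$. Let $\mathcal{U}$ be the set of laws whose densities lie in a fixed $\mathcal{H}^\alpha$-ball about $p$, of any positive radius. Under \eqref{eq:range}, every sequence of learners satisfies
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \sup_{\mu\in\mathcal{U}}\ \Ex\Big[\frac{L_\mu}{\Phi_n(\mu_0,r_n)}+\tau\frac{R_\mu}{r_n^q}\Big]\ge1+\tau .
\end{equation}
In particular, distortion at most $r_n$ on $\mathcal{U}$ forces $\sup_{\mu\in\mathcal{U}}\Ex L_\mu\ge(1-o(1))\Phi_n(\mu_0,r_n)$.
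\end{theorem}

By choosing $E$ after seeing the data, the learner chooses which functionals of $\mu$ it has to estimate. The following lemma bounds the posterior spread of all linear functionals at once, whatever the number of coordinates. The lemmas are proved in the appendix.

\begin{lemma}\label{lem:post}
For each $n$, let $(\xi_i)$ be finitely many independent uniform variables on $[-\Delta,\Delta]$. Given these, let the $n_i$ be independent Poisson variables with means $\beta_i(1+\xi_i)$. Suppose that $\Delta\to0$ and $\Delta^2\min_i\beta_i\to\infty$, and fix $\epsilon\in(0,\frac12)$. There is an index set $I$, determined by $(n_i)$, with $\max_i\Pb(i\notin I)\le3\epsilon$ for large $n$, such that for all real $c_i$ and $u$
\[
\Ex\Big[\Big|\sum_ic_i\xi_i-u\Big|^\gamma\,\Big|\,(n_i)\Big]^{1/\gamma}\ge\big(m_\gamma^{1/\gamma}-\delta_n\big)\Big(\sum_{i\in I}\frac{c_i^2}{\beta_i}\Big)^{1/2}.
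\]
Here $\delta_n\to0$ is deterministic and does not depend on $(c_i)$ or $u$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Extend $p$ to $\R^d$ by composing it with the Euclidean projection onto $\X$, and define $b,s,\Gamma$ by \eqref{eq:b} for $\mu_0$. The functions $p,b,s$ are uniformly continuous and bounded away from $0$ and $\infty$. Fix $\epsilon\in(0,\frac12)$, and a small $\eta>0$ to be chosen in Step 3. Put $t=\eta r$. All $o(1)$ terms in this proof are deterministic and refer to $n\to\infty$.

\emph{Step 1: a prior.} Let $Q_i$ be the cubes of the grid $t\mathbb{Z}^d$ that lie in $\X$. Take a smooth $\phi$, compactly supported in $(0,1)^d$, with $0\le\phi\le1$ and $\int\phi\ge1-\epsilon$. Let $\phi_i$ be its copy on $Q_i$, obtained by dilating and translating the argument, and let $v_i=\int\phi_i\,d\mu_0$. Then $v_i\asymp t^d$, and $1-2\epsilon\le\sum_iv_i\le1$ for large $n$.

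Put $\Delta=N^{-1/2}(r^\alpha\sqrt N)^{1/4}$. Since $r^\alpha\sqrt N=(r/h_n)^{\alpha+d/2}\to\infty$,
\begin{equation}\label{eq:Delta}
\Delta\sqrt N\to\infty,\qquad\Delta^2\sqrt N\to0,\qquad\Delta r^{-\alpha}\to0 .
\end{equation}
Draw the $\xi_i$ independently and uniformly from $[-\Delta,\Delta]$, and let $\mu_\xi$ have density
\[
p_\xi=\frac{p\,(1+\sum_i\xi_i\phi_i)}{T_\xi},\qquad T_\xi=1+\sum_i\xi_iv_i .
\]
We have $\|\sum_i\xi_i\phi_i\|_{\mathcal{H}^\alpha}=\mathcal{O}(\Delta t^{-\alpha})=o(1)$, and multiplication by $p$ is bounded on $\mathcal{H}^\alpha$. So for large $n$ every $\mu_\xi$ lies in $\mathcal{U}$, and $|p_\xi/p-1|\le3\Delta$.

Let $n'=(1+\epsilon)n$. Given $\xi$, observe independent Poisson processes on $\X$ with intensities $n'(1+\xi_i)\phi_ip$, one for each $i$, and one more with intensity $n'(1-\sum_i\phi_i)p$. Their union has intensity $n'T_\xi p_\xi$. If it has at least $n$ points, give the learner $n$ of them, drawn at random without replacement. These form an i.i.d.\ sample from $\mu_\xi$. Otherwise use $E\equiv\rho$ and a constant decoder with value in $\X$.

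Let $J$ be the quantity in brackets in \eqref{eq:lower}, evaluated at $\mu_\xi$ and this pair. The second case has probability exponentially small in $n$, and there $J\le\tau B^qr^{-q}$. Hence $\Ex J$ exceeds the supremum in \eqref{eq:lower} by at most $o(1)$, and it suffices to bound $\Ex J$ from below.

Let $\mathcal{F}$ be generated by the processes and all auxiliary randomness, so that $(E,D)$ is $\mathcal{F}$-measurable. The law of $\xi$ given $\mathcal{F}$ depends only on the numbers $n_i$ of points in the processes. Lemma \ref{lem:post} applies with $\beta_i=n'v_i$, by \eqref{eq:Delta}. Its set $I$ satisfies
\begin{equation}\label{eq:waste}
\Ex\Big[1-\sum_{i\in I}v_i\Big]\le5\epsilon .
\end{equation}

\emph{Step 2: the posterior latent error.} Condition on $\mathcal{F}$. Draw a fresh $X\sim\mu_0$, encode and decode it, and call the result $Y$. Let $\nu$ be the law of $Y$, let $\pi_y$ be the law of $X$ given $Y=y$, and put
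\[
g_i(y)=\int\phi_i\,d\pi_y,\qquad G=\sum_{i\in I}g_i,\qquad S=\Big(r^d\sum_{i\in I}\frac{g_i^2}{v_i}\Big)^{1/2}.
\]
Since $g_i\ge0$ and $\sum_ig_i\le1$, the function $S$ is bounded uniformly in $n$. The law $(D\circ E)_\#\mu_\xi$ has $\nu$-density
\begin{equation}\label{eq:lin}
F_\xi=\frac{1+\sum_i\xi_ig_i}{T_\xi}=1+\sum_i\xi_i(g_i-v_i)+\mathcal{O}(\Delta^2),\qquad|F_\xi-1|\le3\Delta .
\end{equation}
Let $u$ be the $\nu$-density of the absolutely continuous part of $D_\#\rho$, and let $\bar u$ be $u$ clipped to $[1-3\Delta,1+3\Delta]$. Both are determined by $\mathcal{F}$. The map $u\mapsto uf(F_\xi/u)$ is convex, non-negative and zero at $F_\xi$, so clipping does not increase it. The data processing inequality and $f\ge0$ therefore give
\[
L_{\mu_\xi}\ge\int uf(F_\xi/u)\,d\nu\ge\int\bar uf(F_\xi/\bar u)\,d\nu\ge(a-o(1))\int|F_\xi-\bar u|^\gamma\,d\nu .
\]
For each $y$, apply Lemma \ref{lem:post} with $c_i=g_i(y)-v_i$. The triangle inequality and $\sum_iv_i\le1$ show that
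\[
\Big(N\sum_{i\in I}\frac{c_i^2}{\beta_i}\Big)^{1/2}\ge(1+\epsilon)^{-1/2}\big(S(y)-r^{d/2}\big).
\]
The remainder in \eqref{eq:lin} is $o(N^{-1/2})$ by \eqref{eq:Delta}. By Minkowski's inequality, uniformly in $y$,
\[
N^{\gamma/2}\,\Ex\big[|F_\xi(y)-\bar u(y)|^\gamma\,\big|\,\mathcal{F}\big]\ge(1+\epsilon)^{-\gamma/2}m_\gamma S(y)^\gamma-o(1).
\]
Integrate over $y$ and recall that $\Phi_n(\mu_0,r)=am_\gamma\Gamma N^{-\gamma/2}$. As also $R_{\mu_\xi}\ge(1-3\Delta)R_{\mu_0}$, we obtain
\begin{equation}\label{eq:J}
\Ex[J\mid\mathcal{F}]\ge\frac{(1+\epsilon)^{-\gamma/2}}{\Gamma}\int S^\gamma\,d\nu+(1-3\Delta)\,\tau\frac{R_{\mu_0}}{r^q}-o(1).
\end{equation}

\emph{Step 3: small distortion makes $S$ large.} Let $\psi_y(x)=\psi\big((x-y)/(rb(y))\big)$ and $\bar\psi_i=\sup_{Q_i}\psi_y$. On cubes that meet the support of $\psi_y$ we have $v_i\le(p(y)+o(1))t^d$. Moreover, $(\eta/b(y))^d\sum_i\bar\psi_i^2$ is at most an upper Riemann sum of $\psi^2$ with mesh $\eta/b(y)$. We can thus fix $\eta$ so small that, for large $n$ and all $y\in\R^d$,
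\[
r^{-d}\sum_iv_i\bar\psi_i^2\le(1+\epsilon)^2p(y)b(y)^d\int\psi^2=\frac{(1+\epsilon)^2(1-\sigma)^2}{s(y)^2}.
\]
The equality comes from \eqref{eq:k}. Write $z=(1+\epsilon)S(y)/s(y)$, and omit the argument $y$. Since $\psi_y\le1$, the Cauchy--Schwarz inequality gives
\[
\int\psi_y\,d\pi_y\le1-G+\sum_{i\in I}g_i\bar\psi_i\le1-G+(1-\sigma)z .
\]
Now $r^{-q}\|x-y\|^q\ge b^q(1-\psi_y(x))$. Using \eqref{eq:id} and $z^\gamma-\gamma z\ge1-\gamma$,
\begin{align*}
\frac{(1+\epsilon)^\gamma S^\gamma}{\Gamma}+\frac{\tau}{r^q}\int\|x-y\|^q\,\pi_y(dx)
&\ge b^q\big(\sigma z^\gamma+\tau G-\gamma\sigma z\big)\\
&\ge(1+\tau)\sigma b^q-\tau b^q(1-G).
\end{align*}
Since $b^q$ is bounded and uniformly continuous, there is $C_\epsilon$ such that $(1+\tau)\sigma|b(x)^q-b(y)^q|\le\epsilon+C_\epsilon\|x-y\|^q$ for all $x,y$. Integrate the last display against $\nu$, using $\int\sigma b^q\,d\mu_0=1$ and $\int g_i\,d\nu=v_i$. With $C_0=\tau\sup b^q$, this yields
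\[
\frac{(1+\epsilon)^\gamma}{\Gamma}\int S^\gamma\,d\nu+\big(\tau+C_\epsilon r^q\big)\frac{R_{\mu_0}}{r^q}\ge1+\tau-\epsilon-C_0\Big(1-\sum_{i\in I}v_i\Big).
\]
Together with \eqref{eq:J} and \eqref{eq:waste}, we get $(1+\epsilon)^3\liminf_n\Ex J\ge1+\tau-\epsilon-5C_0\epsilon$. Letting $\epsilon\to0$ proves the theorem.
\end{proof}

We turn to regeneration. Of the assumptions in \cite{cd} we keep those on the input density. We do not need their conditions on the VC dimension, the encoder, the decoder or the smoothness of $\rho$.

\begin{assumption}\label{ass}
The law $\mu$ belongs to the class $\mathcal{P}$ of laws on $\X$ with a density $p\ge c$ such that $\|p\|_{\mathcal{H}^\alpha}\le M$. Here $\alpha>0$ and $0<c<|\X|^{-1}<M$ are known.
\end{assumption}

From now on, $C$ denotes constants that depend only on $\mathcal{P}$, $f$, $q$ and the norm. We write $h=h_n$, and
\[
e_n=n^{-1/2}\ \ (d=1),\qquad e_n=\sqrt{(\log n)/n}\ \ (d=2),\qquad e_n=n^{-\frac{\alpha+1}{2\alpha+d}}\ \ (d\ge3).
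\]

The decoder will work at scale $h$, and the encoder at a coarser scale $t$. Let $\Lambda_t$ be the set of centres of the cubes of the grid $t\mathbb{Z}^d$ that lie in $\X$. Let $\Pi_t:\X\to\Lambda_t$ be the Euclidean nearest-point map, with ties broken in a fixed order. The \emph{fine cells} are the level sets of $\Pi_h$. For $t\in h\mathbb{N}$, the \emph{coarse cells} are $\mathcal{C}_i=(\Pi_t\circ\Pi_h)^{-1}(x_i)$, $x_i\in\Lambda_t$. Each coarse cell is a union of fine cells, and for $t=h$ the two notions agree.

\begin{lemma}\label{lem:cells}
For small $t\in h\mathbb{N}$, the cell $\mathcal{C}_i$ lies within distance $Ct$ of $x_i$ and contains the grid cube centred at $x_i$, up to a null set. If $\operatorname{dist}(x_i,\partial\X)\ge C't$, for a suitable constant $C'$, it equals that cube up to a null set.
\end{lemma}

Let $P(x,y)$ be the kernel of the $L^2(\X)$ projection onto the functions that are polynomials of degree at most $\ell$ on each fine cell. Put $\hat p=\frac1n\sum_{j}P(\cdot,X_j)$, so that $\int_Q\hat p=\hat\mu_n(Q)$ for every fine cell $Q$. Let $\tilde\mu$ be the law whose density on $Q$ is $\hat p_+\,\hat\mu_n(Q)/\int_Q\hat p_+$, or zero if $Q$ has no sample point. Then $\tilde\mu$ and $\hat\mu_n$ give the same mass to every cell, and $\tilde\mu$ has density $\hat p$ whenever $\hat p\ge0$.

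\begin{lemma}\label{lem:est}
The following hold for large $n$ and all $\mu\in\mathcal{P}$.
\begin{itemize}
\item[(a)] $\sup_x\Ex|\hat p(x)-p(x)|^2\le Ch^{2\alpha}$. The event $\mathcal{G}=\{\sup_x|\hat p(x)-p(x)|\le h^{\alpha/2}\}$ fails with probability at most $Cn\exp(-h^{-\alpha}/C)$.
\item[(b)] If $t\ge h$ and $\nu$ is a law on $\Lambda_t$ with empirical law $\hat\nu_n$, then $\Ex W_1(\hat\nu_n,\nu)\le Ce_n$.
\item[(c)] $\Ex W_1(\tilde\mu,\mu)\le Ce_n$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, $W_1(\tilde\mu,\mu)\le Ce_n+C\sqrt{\log(1/\delta)/n}$.
\end{itemize}
\end{lemma}

The encoder will take one step of a reversible Markov chain on the coarse cells. Reversibility is what removes the margin.

\begin{lemma}\label{lem:enc}
Let $D_\#\rho=\tilde\mu$. Suppose that all $w_i=\hat\mu_n(\mathcal{C}_i)$ are positive, and let $K$ be a stochastic matrix with $w_iK_{ij}=w_jK_{ji}$. Define
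\begin{equation}\label{eq:E}
E(x)=E_i:=\sum_jK_{ij}\,\rho\big(\,\cdot\mid D^{-1}(\mathcal{C}_j)\big),\qquad x\in\mathcal{C}_i .
\end{equation}
Then $E_\#\hat\mu_n=\rho$. With $\mu_i=\mu(\mathcal{C}_i)$ and $u_i=\mu_i/w_i-1$, we have $L_\mu=\sum_jw_jf\big(1+\sum_iK_{ji}u_i\big)$.
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} and \eqref{eq:range}, there is a sequence of learners with the following properties, for all large $n$ and uniformly in $\mu\in\mathcal{P}$.
\begin{itemize}
\item[(i)] \emph{No margin.} $E_\#\hat\mu_n=\rho$ for every sample.
\item[(ii)] \emph{Regeneration.} For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
W_1\big((D\circ E)_\#\hat\mu_n,\mu\big)=W_1(D_\#\rho,\mu)\le Ce_n+C\sqrt{\frac{\log(1/\delta)}{n}} .
\]
Moreover, $\Ex W_1\big((D\circ E)_\#\mu,\mu\big)\le Ce_n$.
\item[(iii)] \emph{Reconstruction.} $\Ex R_\mu\le r_n^q$ and $\Ex R_{\hat\mu_n}\le r_n^q$.
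\item[(iv)] \emph{Optimal latent space consistency.} $\Ex L_\mu\le(1+o(1))\,\Phi_n(\mu,r_n)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: construction.} Fix $\eta\in(0,1)$ and put $t=h\lceil\eta r/h\rceil$, so that $t/r\to\eta$. We write $o(1)$ for terms that vanish as $n\to\infty$ with $\eta$ fixed, and $o_\eta(1)$ for terms that vanish as $\eta\to0$ uniformly in $n$. Both are uniform in $\mu\in\mathcal{P}$ and in the cell indices.

Take any $D:\Z\to\X$ with $D_\#\rho=\tilde\mu$. Let $\mathcal{A}=\{c/2\le\hat p\le2M\}$. This event is observable, and it contains $\mathcal{G}$ for large $n$. Outside $\mathcal{A}$, set $E\equiv\rho$. On $\mathcal{A}$, let $\hat b$ be the bandwidth \eqref{eq:b} of $\tilde\mu$. Both $\hat b$ and the bandwidth $b$ of $\mu$ take values in a fixed interval $[b_-,b_+]\subset(0,\infty)$. For $v>0$, define a symmetric law on $\mathbb{Z}^d$, continuous in $v$, by
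\[
k_v(z)=\frac{\psi(z/v)}{\sum_{z'\in\mathbb{Z}^d}\psi(z'/v)} .
\]
Put $A_{ij}=k_{\hat b(x_i)/\eta}\big((x_j-x_i)/t\big)$, and apply the Metropolis--Hastings rule:
\[
K_{ij}=\min\Big\{A_{ij},\frac{w_j}{w_i}A_{ji}\Big\}\quad(j\ne i),\qquad K_{ii}=1-\sum_{j\ne i}K_{ij}.
\]
The rows of $A$ sum to at most one, so $K$ is stochastic, and $w_iK_{ij}=w_jK_{ji}$. Define $E$ by \eqref{eq:E}. Lemma \ref{lem:enc} gives (i), and Lemma \ref{lem:est}(c) then gives the first claim of (ii).

Call $i$ a \emph{neighbour} of $j$ if $\|x_i-x_j\|\le tb_+/\eta$. For large $n$ this distance is at most $2b_+r$. The matrix $K$ connects only neighbours, and the number of neighbours of an index is bounded in terms of $\eta$. Call $j$ \emph{interior} if $\operatorname{dist}(x_j,\partial\X)\ge C_1r$. By Lemma \ref{lem:cells} we can choose $C_1$ so that, for interior $j$, every point $x_j+tz$ with $z\in\mathbb{Z}^d$ and $\|z\|\le b_+/\eta$ belongs to $\Lambda_t$ and has a cubic cell. The non-interior cells have total volume $o(1)$.

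The densities in $\mathcal{P}$ are equicontinuous. Hence on $\mathcal{G}$, for interior $j$ and its neighbours $i$, we have $w_i/w_j=1+o(1)$ and $\hat b(x_i)=b(x_j)+o(1)$. It follows that
\begin{equation}\label{eq:K}
K_{ji}=k_{b(x_j)/\eta}\big((x_i-x_j)/t\big)+o(1).
\end{equation}
This holds first for $i\ne j$, and then for $i=j$ because both sets of weights sum to one.

\emph{Step 2: regeneration from $\mu$.} Outside $\mathcal{A}$ we have $(D\circ E)_\#\mu=\tilde\mu$. On $\mathcal{A}$, by (i), $(D\circ E)_\#\mu-\tilde\mu=\sum_i(\mu_i-w_i)D_\#E_i$, and $D_\#E_i$ lives within distance $Cr$ of $x_i$. Testing against $1$-Lipschitz functions,
\[
W_1\big((D\circ E)_\#\mu,\tilde\mu\big)\le W_1\Big(\sum_i\mu_i\delta_{x_i},\sum_iw_i\delta_{x_i}\Big)+Cr\sum_i|\mu_i-w_i| .
\]
By Lemma \ref{lem:est}(b) and the Cauchy--Schwarz inequality, the mean of the right side is at most $Ce_n+C\eta^{-d/2}r^{1-d/2}n^{-1/2}$. The last term is $o(e_n)$ in every dimension, by \eqref{eq:range}. With Lemma \ref{lem:est}(c) this completes (ii), with a constant free of $\eta$.

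\emph{Step 3: reconstruction.} On $\mathcal{A}$, the mean cost at any $x\in\mathcal{C}_j$ is at most
\[
\bar R_j=\sum_iK_{ji}\big(\|x_i-x_j\|+Ct\big)^q\le Cr^q .
\]
On $\mathcal{G}$ and for interior $j$, \eqref{eq:K} and a Riemann sum give
\[
r^{-q}\bar R_j=\sum_zk_{b(x_j)/\eta}(z)\big(\eta\|z\|+C\eta\big)^q+o(1)=\sigma b(x_j)^q+o_\eta(1)+o(1).
\]
Sum these bounds with the weights $\mu_j$, or with the weights $w_j$, which equal $(1+o(1))\mu_j$ on $\mathcal{G}$. Outside $\mathcal{G}$ the cost is at most $B^q$, and $\Pb(\mathcal{G}^c)=o(r^q)$. By \eqref{eq:id},
\begin{equation}\label{eq:R}
\max\{\Ex R_\mu,\Ex R_{\hat\mu_n}\}\le\big(1+o_\eta(1)+o(1)\big)r^q .
\end{equation}

\emph{Step 4: the latent error.} Outside $\mathcal{A}$ we have $L_\mu=0$. So Lemma \ref{lem:enc} gives $N^{\gamma/2}L_\mu=\sum_j\mu_jH_j$, where
\[
H_j=\mathbf{1}_{\mathcal{A}}\,N^{\gamma/2}\,\frac{w_j}{\mu_j}\,f\Big(1+\sum_iK_{ji}u_i\Big).
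\]
On $\mathcal{A}$, the masses $\mu_i$ and $w_i$ are all of order $t^d$. The argument of $f$ is an average of the ratios $\mu_i/w_i$, so it stays in a fixed compact subset of $(0,\infty)$. On that set $f(1+u)\le C|u|^\gamma$. Also $|u_i|\le Ct^{-d}|w_i-\mu_i|$, and the binomial fourth moment gives $\Ex(w_i-\mu_i)^4\le C(t^d/n)^2$. Since $2\gamma\le4$, it follows that $\Ex H_j^2$ is bounded by a constant depending on $\eta$. In particular, the non-interior cells contribute $o(1)$ to $\sum_j\mu_j\Ex H_j$.

For interior $j$ we claim that, uniformly,
\begin{equation}\label{eq:H}
\Ex H_j=am_\gamma\Big(\frac{\sum_zk_{b(x_j)/\eta}(z)^2}{\eta^dp(x_j)}\Big)^{\gamma/2}+o(1).
\end{equation}
It is enough to check this along sequences of $(\mu,j)$ for which $p(x_j)$ and $b(x_j)$ converge. Index the neighbours of $j$ by $z=(x_i-x_j)/t$, which ranges over a fixed finite set. For these cells, $\mu_i\to0$ and $n\mu_i\sim\eta^dNp(x_j)\to\infty$. By the Lindeberg theorem, the variables $\sqrt{n/\mu_i}\,(\mu_i-w_i)$ converge jointly to independent standard normals. So do the variables $\sqrt{\eta^dNp(x_j)}\,u_i$, because $w_i/\mu_i\to1$ in probability. By \eqref{eq:K}, $\sqrt N\sum_iK_{ji}u_i$ is then asymptotically centred normal, with the variance shown in parentheses in \eqref{eq:H}. The expansion of $f$ at $1$ gives the limit law of $H_j$, and the bound on $\Ex H_j^2$ gives convergence of the means. This proves \eqref{eq:H}.

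By a Riemann sum, $\eta^{-d}\sum_zk_{b/\eta}(z)^2=b^{-d}\int k^2+o_\eta(1)$. Hence $\Ex H_j=am_\gamma s(x_j)^\gamma+o_\eta(1)+o(1)$. Since $\int s^\gamma\,d\mu=\Gamma$ by \eqref{eq:id}, and $\Gamma$ is bounded below on $\mathcal{P}$,
\begin{equation}\label{eq:L}
\Ex L_\mu=\big(1+o_\eta(1)+o(1)\big)\Phi_n(\mu,r).
\end{equation}

\emph{Step 5: removing $\eta$.} For an integer $m\ge2$, run the construction with $(1-1/m)r_n$ in place of $r_n$ and with a sufficiently small $\eta_m$. By \eqref{eq:R} and \eqref{eq:L}, there is $n_m$ such that for all $n\ge n_m$ and $\mu\in\mathcal{P}$, claims (i)--(iii) hold and $\Ex L_\mu\le(1+C/m)\Phi_n(\mu,r_n)$. Take the $n_m$ strictly increasing, and use the $m$-th learner when $n_m\le n<n_{m+1}$.
\end{proof}

\begin{remark}
Parts (i) and (ii) give \eqref{eq:old} with $\lambda^*=\zeta^*=0$, and $e_n=o(n^{-1/s})$ for every $s>\max\{d,2\}$. The learned decoder also serves any other encoder $E^*$, since
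\[
W_1\big((D\circ E^*)_\#\hat\mu_n,\mu\big)\le B\,\|E^*_\#\hat\mu_n-\rho\|_{TV}+W_1(\tilde\mu,\mu).
\]
On a cube, $e_n$ is the minimax rate for estimating a smooth density in $W_1$, up to the logarithm when $d=2$ \cite{singh,liang,nwb}. By Theorem \ref{thm:lower} and the continuity of $V$, the constant in (iv) is locally minimax at every interior point of $\mathcal{P}$. The competitors in Theorem \ref{thm:lower} need not satisfy (i) or (ii), so these two properties cost nothing to first order.
\end{remark}

We next pass to the worst case. For a class $\mathcal{Q}$, let $\mathcal{M}_n(r,\mathcal{Q})$ be the infimum of $\sup_{\mu\in\mathcal{Q}}\Ex L_\mu$ over learners with distortion at most $r$ on $\mathcal{Q}$. Let $\bar\Phi_n(r)$ denote \eqref{eq:Phi} with $V(\mu)$ replaced by $|\X|$.

\begin{corollary}\label{cor:front}
Under \eqref{eq:range}, $\mathcal{M}_n(r_n,\mathcal{P})\sim\bar\Phi_n(r_n)$. Moreover, there is $r_0>0$ such that for large $n$, uniformly in $0\le r\le r_0$,
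\[
\mathcal{M}_n(r,\mathcal{P})\asymp\big(n\max\{r,h_n\}^d\big)^{-\gamma/2}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:main}, the bound $V\le|\X|$, and Theorem \ref{thm:lower} at the uniform law. Consequently there is $A\ge1$ such that $\mathcal{M}_n(r,\mathcal{P})/\bar\Phi_n(r)\in[\frac12,2]$ whenever $Ah_n\le r\le1/A$. Indeed, exceptions for $A=1,2,\dots$ would yield a subsequence, obeying \eqref{eq:range}, that contradicts the first claim.

Since $\mathcal{M}_n$ is non-increasing in $r$, it remains to show that $\mathcal{M}_n(0,\mathcal{P})\le Ch^{\alpha\gamma}=C(nh^d)^{-\gamma/2}$. Let $\check p$ be $\hat p$ on $\mathcal{A}$ and the uniform density otherwise. Let $D_\#\rho$ have density $\check p$, and let $E(x)$ be the conditional law of $z\sim\rho$ given $D(z)=x$. Then $R_\mu=0$, and $E_\#\mu$ has $\rho$-density $(p/\check p)\circ D$. This ratio is bounded above and below, so $L_\mu\le C\int|p-\check p|^\gamma$. Lemma \ref{lem:est}(a) finishes the proof.
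\end{proof}

The scale $h_n$ in \eqref{eq:range} is thus the true threshold: for $r\ll h_n$, the latent error is of smaller order than $\bar\Phi_n(r)$. The same threshold produces two regimes for the original WAE objective.

\begin{corollary}\label{cor:obj}
Fix $\lambda>0$, and let $\mathcal{W}_n$ be the infimum of $\sup_{\mu\in\mathcal{P}}\Ex[R_\mu+\lambda L_\mu]$ over all learners. If $\alpha<q/\gamma$, then
\[
\mathcal{W}_n\sim\Big(1+\frac1\tau\Big)(\lambda\tau am_\gamma)^{\frac1{1+\tau}}\Big(\frac{\kappa|\X|}{n}\Big)^{\theta}.
\]
If $\alpha\ge q/\gamma$, then $\mathcal{W}_n\asymp n^{-\gamma\alpha/(2\alpha+d)}$.
\end{corollary}

\begin{proof}
Let $\alpha<q/\gamma$, and let $r_n$ solve $r_n^q=\lambda\tau\bar\Phi_n(r_n)$. Then $r_n\asymp n^{-1/(2q/\gamma+d)}$ satisfies \eqref{eq:range}. Theorem \ref{thm:main} gives $\mathcal{W}_n\le(1+1/\tau+o(1))r_n^q$. Multiplying \eqref{eq:lower} at the uniform law by $r_n^q/\tau$ gives the reverse bound. Solving for $r_n^q$ yields the formula.

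Let $\alpha\ge q/\gamma$. The upper bound is Corollary \ref{cor:front} with $r=0$. Conversely, a learner whose worst-case objective is at most $h^{\alpha\gamma}\le h^q$ has distortion at most $h$. Its worst-case objective is then at least $\lambda\mathcal{M}_n(h,\mathcal{P})\asymp h^{\alpha\gamma}$.
\end{proof}

For the WAE-GAN objective of \cite{wae}, which combines squared cost with JS, this gives
\[
\mathcal{W}_n\sim\Big(1+\frac2d\Big)\Big(\frac{\lambda d\kappa|\X|}{16n}\Big)^{2/(d+2)}\qquad\text{for }\alpha<1 .
\]
Finally, for total variation the worst-case trade-off needs no regularity of the input.

\begin{corollary}\label{cor:all}
Let $D_f$ be TV and let $\mathcal{Q}$ be the class of all laws on $\X$. If $r_n\to0$ and $nr_n^d\to\infty$, then
\[
\mathcal{M}_n(r_n,\mathcal{Q})\sim\sqrt{\frac{\kappa|\X|}{2\pi nr_n^d}} .
\]
\end{corollary}

The proof is in the appendix.

\section{Conclusion}

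A WAE learned from the sample can regenerate a H\"older density without any margin of error. What remains is a trade-off between reconstruction and latent consistency on unseen data. We have determined it exactly above the scale $n^{-1/(2\alpha+d)}$, and up to constants at and below that scale. Above it, the trade-off depends on the input only through one R\'enyi entropy, and it does not depend on the latent law.

\section{Future Work}

Theorem \ref{thm:lower} applies to every network and training method. Theorem \ref{thm:main} allows any decoder that carries $\rho$ to $\tilde\mu$, for instance the Brenier map when $\rho$ has a density on $\R^d$. If the latent dimension is below $d$, such a decoder cannot be Lipschitz. Whether a trained network attains our constant is open. We also do not know the constant for $r=\mathcal{O}(h_n)$, or for data on an unknown manifold. Penalties such as $W_1$ and MMD need a different argument, since they lack the data processing inequality on which our lower bound rests.

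\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:post}]
Let $I=\{i:|n_i/\beta_i-1|\le(1-\epsilon)\Delta\}$. If $i\notin I$, then $|\xi_i|>(1-2\epsilon)\Delta$ or $|n_i/\beta_i-1-\xi_i|>\epsilon\Delta$. By Chebyshev's inequality, $\Pb(i\notin I)\le2\epsilon+2/(\beta_i\epsilon^2\Delta^2)\le3\epsilon$ for large $n$.

Given the counts, the $\xi_i$ are independent. The variable $\beta_i(1+\xi_i)$ has the Gamma law of shape $n_i+1$ and rate one, conditioned on $[\beta_i(1-\Delta),\beta_i(1+\Delta)]$. For $i\in I$, put $\zeta_i=(\beta_i(1+\xi_i)-n_i)/\sqrt{\beta_i}$. Uniformly over the counts for which $i\in I$, we have $n_i\to\infty$ and $n_i/\beta_i\to1$. Under the unconditioned Gamma law, $\zeta_i$ therefore tends to the standard normal law, with bounded fourth moment. The conditioning event contains $\{|\zeta_i|\le\epsilon\Delta\sqrt{\beta_i}\}$, whose probability tends to one. So the posterior law of $\zeta_i$, after centring, is within a deterministic $\delta_n\to0$ of the standard normal law in the quadratic Wasserstein distance.

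Under the posterior, couple each $\zeta_i$, $i\in I$, optimally with a standard normal $Z_i$, independently over $i$. Write $c_i'=c_i/\sqrt{\beta_i}$ and $|c'|^2=\sum_{i\in I}(c_i')^2$. The differences $\zeta_i-\Ex\zeta_i-Z_i$ are independent and centred. Since $\gamma\le2$,
\[
\Big\|\sum_{i\in I}c_i'(\zeta_i-\Ex\zeta_i-Z_i)\Big\|_{L^\gamma}\le\delta_n|c'| .
\]
By symmetry and convexity, $\|\sum_{i\in I}c_i'Z_i-u'\|_{L^\gamma}\ge m_\gamma^{1/\gamma}|c'|$ for every real $u'$. Given also $(\xi_i)_{i\notin I}$, the variable $\sum_ic_i\xi_i-u$ differs from $\sum_{i\in I}c_i'(\zeta_i-\Ex\zeta_i)$ by a constant. Minkowski's inequality proves the bound under this further conditioning, and averaging removes the conditioning.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
Let $\X$ contain the Euclidean ball of radius $\varrho$ about $x_0$. For $x\in\X$ and $v\in(0,1)$, convexity shows that $\X$ contains the ball of radius $v\varrho$ about $(1-v)x+vx_0$. For $v=t\sqrt d/\varrho$, this ball contains a grid cube. Hence $\|x-\Pi_t(x)\|\le Ct$, and likewise for $h$. This gives the distance bound.

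Almost every point of a $t$-cube in $\X$ is interior to one of its $h$-subcubes. The map $\Pi_h$ sends such a point to the centre of that subcube, and $\Pi_t$ sends this centre to the centre of the $t$-cube. This gives the inclusion. If $x_i$ is far enough from $\partial\X$, every point of $\mathcal{C}_i$ lies in a $t$-cube contained in $\X$. Each other such cube belongs to its own cell up to a null set, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
(a) A fine cell $Q$ contains a cube of side $h$, up to a null set, and lies in a concentric ball of radius $Ch$. By equivalence of norms on polynomials of degree at most $\ell$, an $L^2(Q)$-orthonormal basis $(\varphi_m)$ of them satisfies $|\varphi_m|\le Ch^{-d/2}$ on $Q$. Thus $|P(x,y)|\le Ch^{-d}$, and $P(x,y)=0$ unless $x$ and $y$ share a cell. The projection is therefore bounded in the uniform norm on each cell, and it fixes Taylor polynomials of degree $\ell$. Hence $|\Ex\hat p-p|\le Ch^\alpha$. Also $\operatorname{Var}\hat p(x)\le C/(nh^d)=Ch^{2\alpha}$.

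For large $n$, the event $\mathcal{G}$ holds as soon as $|\int_Q\varphi_m\,d(\hat\mu_n-\mu)|\le h^{(\alpha+d)/2}/C$ for all $Q$ and $m$. There are $\mathcal{O}(h^{-d})$ such averages. Their summands have variance at most $M$ and are bounded by $Ch^{-d/2}$. By Bernstein's inequality, each condition fails with probability at most $2\exp(-nh^{\alpha+d}/C)=2\exp(-h^{-\alpha}/C)$.

(b) For $d\le2$, the bound $\Ex W_1(\hat\nu_n,\nu)\le Ce_n$ holds for every law $\nu$ on a fixed cube \cite{bl}. For $d\ge3$, divide a cube containing $\X$ dyadically, down to the first level $J$ at which the side is less than $h$. A cube of level $J$ holds at most one point of $\Lambda_t$. Telescoping a Lipschitz function along the levels gives
\[
W_1(\hat\nu_n,\nu)\le C\sum_{j\le J}2^{-j}\sum_{Q\text{ of level }j}|\hat\nu_n(Q)-\nu(Q)| .
\]
The inner sum has mean at most $2^{jd/2}n^{-1/2}$. So the total has mean at most $Ch^{1-d/2}n^{-1/2}=Ce_n$.

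(c) Let $\tilde p$ be the density of $\tilde\mu$. On each fine cell, $\int_Q|\tilde p-\hat p_+|=\int_Q\hat p_-$, and pointwise $|\hat p_+-p|+\hat p_-=|\hat p-p|$. So $\|\tilde p-p\|_{L^1}\le\|\hat p-p\|_{L^1}$. Splitting a $1$-Lipschitz $l$ as $(l-l\circ\Pi_h)+l\circ\Pi_h$, we get
\[
W_1(\tilde\mu,\mu)\le Ch\|\hat p-p\|_{L^1}+W_1\big((\Pi_h)_\#\hat\mu_n,(\Pi_h)_\#\mu\big).
\]
By (a) and (b), the right side has mean at most $Ch^{1+\alpha}+Ce_n\le Ce_n$. It changes by at most $C/n$ when one observation changes. McDiarmid's inequality gives the tail bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:enc}]
The sets $D^{-1}(\mathcal{C}_j)$ are disjoint and have $\rho$-measure $\tilde\mu(\mathcal{C}_j)=w_j$. For any law $\nu$ on $\X$, the $\rho$-density of $E_\#\nu$ on $D^{-1}(\mathcal{C}_j)$ is
\[
\sum_i\frac{\nu(\mathcal{C}_i)K_{ij}}{w_j}=\sum_iK_{ji}\frac{\nu(\mathcal{C}_i)}{w_i}.
\]
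Taking $\nu=\hat\mu_n$ and $\nu=\mu$ gives the two claims.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
The lower bound is Theorem \ref{thm:lower} with $\alpha=0$, at the uniform law. For the upper bound, put $v=\sigma^{-1/q}r$ and $g(x)=v^{-d}k(x/v)$. Let $\X'$ be the closed $v$-neighbourhood of $\X$, and let $D_\#\rho$ have density
\[
\hat g=\Big(1-\frac1n\Big)\,g*\hat\mu_n+\frac{\mathbf{1}_{\X'}}{n|\X'|}.
\]
Let $E(x)$ have $\rho$-density $g(D(\cdot)-x)/\hat g(D(\cdot))$. For $z\sim E(x)$, the displacement $D(z)-x$ has density $g$, so $R_\mu=\sigma v^q=r^q$. Also
\[
L_\mu=\tfrac12\|g*\mu-\hat g\|_{L^1}\le\tfrac12\|g*(\hat\mu_n-\mu)\|_{L^1}+\tfrac1n .
\]
The mean central limit theorem \cite{goldstein} states that for i.i.d.\ centred $U_j$ with variance $\varsigma^2>0$, the law of $\sum_jU_j/(\varsigma\sqrt n)$ is within $\Ex|U_1|^3/(\varsigma^3\sqrt n)$ of the standard normal law in $W_1$. Hence $\Ex|n^{-1}\sum_jU_j|\le\varsigma\sqrt{2/(\pi n)}+\|U_1\|_\infty/n$, which also holds when $\varsigma=0$.

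Apply this to $U_j=g(y-X_j)-g*\mu(y)$, whose variance is at most $g^2*\mu(y)$. Integrate over $y\in\X'$, and use the Cauchy--Schwarz inequality with $\int g^2*\mu=\kappa r^{-d}$. This gives
\[
\Ex L_\mu\le\sqrt{\frac{\kappa|\X'|}{2\pi nr^d}}+\frac{C}{nr^d}
\]
for every law $\mu$ on $\X$. Since $|\X'|\to|\X|$, the proof is complete.
\end{proof}

\end{document}
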